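# Sharp Round Complexity of Federated Learning with Spatially Correlated Participation and Heavy-Tailed Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** In event-driven networks, clients become active in correlated bursts whose law is unknown to the server. In this paper, we determine the number of rounds that nonconvex federated learning needs in this setting, including the leading constant. The result covers every i.i.d. participation law, any limit on the number of links, and gradient noise with a finite moment of order $\alpha\in(1,2]$. One scheme attains it without knowing the law. The constant is exact for objectives satisfying the descent inequality, and within a factor of 12 for objectives with Lipschitz gradient. For the latter class and finite variance, we show that a final proximal step reduces the number of rounds by a further factor of $27/32$.

*Index Terms:* Federated Learning, Correlated Activity, Heavy Tails, Minimax Complexity

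## I. Introduction

Sensors that report only when an event occurs contribute unequally to a shared model, and neighboring sensors tend to report together. Federated learning (FL) with plain averaging is then biased.

Harrak et al. [1] correct this bias with estimated importance weights. For $M$ clients, a $\beta$-smooth objective with initial gap $\Delta$, and a noise parameter $\sigma$, their main result [1, Theorem 2] is

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(w_{t-1})\|^2\le\frac{2\Delta}{\sqrt T}+\frac{2\beta\sigma^2}{M\delta^2\sqrt T}+O\Big(\frac{\log T}{T}\Big).\tag{1}$$

Here $\delta$ is a known lower bound on the effective weight of every client. The bound is governed by the rarest client and requires finite variance.

In this paper, we identify an effective noise level $\sigma_*$ that depends on the joint law of the activities. We prove that reaching gradient norm $\epsilon$ takes

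$$(1+o(1))\,\frac{2\beta\Delta}{\epsilon^2}\Big(\frac{\sigma_*}{\epsilon}\Big)^{\alpha/(\alpha-1)}$$

rounds in the minimax sense, over objectives that satisfy the descent inequality. Our scheme needs no threshold $\delta$, no bound on data heterogeneity, and no smoothness of the local objectives. Under the hypotheses of [1], it improves (1) for every participation law while using one link per round.

If the gradient is Lipschitz, we show that the factor 2 can be lowered to $27/16$ when $\alpha=2$, and cannot be lowered below $1/6$ for any $\alpha$. We do not determine the exact constant for this smaller class.

### A. Related Work

Unknown participation probabilities have been treated in [2], [3] for independent activities and bounded heterogeneity. The analysis in [4] allows general participation, with constants that depend on the rarest client. Two earlier designs are ingredients of our scheme. Greedy selection of clients to reduce a variance function was used in [5] for strongly convex FL. Collecting gradients until a harmonic mean of sample counts crosses a threshold is the rule of Malenia SGD [6], which is optimal up to constants for workers with fixed speeds. These works do not identify a minimax constant.

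For one client, SGD attains squared gradient norm $(\sqrt2+o(1))\,\sigma\sqrt{\beta\Delta/T}$ [7]. A lower bound with constant $1/2$ is known for SGD-type methods [8], and one with a small absolute constant for all algorithms [9]. Under heavy tails, optimal orders are known for centralized [10] and asynchronous [11] methods.

Our lower bound uses the chains of [12], together with the random masking and embedding technique of [9]. Hiding stationary points in narrow regions is familiar from nonsmooth lower bounds [13]. Our step rule is a form of taming [14]. The Moreau envelope potential comes from [15], and a final proximal solve appears in [16].

## II. System Model

### A. Federated Learning

A server and $M$ clients seek a stationary point of $F=\frac1M\sum_mF_m$, where each $F_m:\mathbb R^d\to\mathbb R$ is differentiable. We call $F$ *$\beta$-upper smooth* if

$$F(w')\le F(w)+\langle\nabla F(w),w'-w\rangle+\tfrac\beta2\|w'-w\|^2\quad\forall w,w'.\tag{2}$$

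This descent inequality holds whenever $\nabla F$ is $\beta$-Lipschitz.

**Assumption 1.** *$F$ is $\beta$-upper smooth, $F(w_0)-\inf F\le\Delta$, and $\|\nabla F(w)\|^2\le D$ for all $w$.*

In each round $t=1,\dots,T$:

- The server observes the active set $\mathcal M_t\subseteq[M]$ and polls at most $M_{\max}\ge1$ of its members, before seeing their data.
- Each polled client $m$ holds a sample $\xi_{t,m}$ and returns a stochastic gradient $g_m(w,\xi_{t,m})$ at a requested point $w$.
- The server forms a model $w_t$.

An algorithm may be randomized and may use all past answers, but it does not observe function values. Our lower bound also permits $Q$ adaptive requests per round on the current samples, for any fixed $Q$. Our scheme makes one request per polled client.

### B. Client Participation

The sets $\mathcal M_t$ are i.i.d. with an arbitrary law such that $p_m=\Pr(m\in\mathcal M_t)>0$ for all $m$. The vectors $(\xi_{t,m})_{m\in[M]}$ are i.i.d. in time and independent of the activities.

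The clients are partitioned into known *groups*. Samples in distinct groups are independent, and samples within a group may be arbitrarily dependent. Taking a single group imposes no independence across clients. The partition does not constrain the activities. A set of clients is *admissible* if it has at most $M_{\max}$ members and at most one from each group.

## III. Convergence Analysis

In this section, we establish a limit that applies to every algorithm. All proofs are in the Appendix.

**Assumption 2.** *For some $\alpha\in(1,2]$ and $\sigma_1,\dots,\sigma_M>0$, and for all $w$ and $m$,*

$$\mathbb E\,g_m(w,\xi_{t,m})=\nabla F_m(w),\qquad\mathbb E\|g_m(w,\xi_{t,m})-\nabla F_m(w)\|^\alpha\le\sigma_m^\alpha.$$

Let $q=\alpha/(\alpha-1)$, $a_m=\sigma_m/M$ and $a=\min_ma_m$. Define

$$\sigma_*^{-q}=\min_\pi\ \mathbb E\Big[\max_{\substack{I\subseteq\mathcal M_t\\ I\text{ admissible}}}\sum_{m\in I}\Big(\frac{\pi_m}{a_m}\Big)^q\Big],\qquad T_*(\epsilon)=\frac{2\beta\Delta}{\epsilon^2}\Big(\frac{\sigma_*}\epsilon\Big)^q,\tag{3}$$

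where $\pi$ ranges over probability vectors on $[M]$. Note that $a\le\sigma_*<\infty$.

Throughout, $\gamma\in(0,1)$ is arbitrary. We say that $\epsilon$ is *small* if it is below a threshold depending only on $\gamma,\alpha,\beta\Delta,D$ and a lower bound on $a$. The threshold does not depend on the participation law.

**Theorem 1.** *Let $D\ge33\beta\Delta$ and let $\epsilon$ be small. Fix any participation law and any algorithm, which may know the law.*

*(a) If $T\le(1-\gamma)T_*(\epsilon)$, there is an instance in some dimension $d$, satisfying Assumptions 1 and 2, on which*

$$\mathbb E\min_{0\le t\le T}\|\nabla F(w_t)\|>\epsilon.$$

*(b) If $T\le(1-\gamma)T_*(\epsilon)/12$, the instance can be chosen with $\beta$-Lipschitz gradient.*

To interpret $\sigma_*$, take $\alpha=2$ and $\sigma_m=s$. With independent samples and $M_{\max}=M$, we have $\sigma_*^2=s^2M^{-2}\sum_m1/p_m$, so only the marginals matter. With a single group and $p_m=p$, we have $\sigma_*^2=s^2/p$ if all clients wake together, and $\sigma_*^2=s^2/(1-(1-p)^M)$ if they wake independently. Correlated activity can therefore cost a factor close to $M$ when the data are also correlated.

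## IV. Bias Mitigation

We now give a scheme that matches Theorem 1(a). Fix an integer $k\ge2$ with $C_k:=(1+1/k)^3/(1-1/k)\le1+\gamma/4$, and let

$$H(n)=\Big(\sum_{m=1}^Ma_m^\alpha n_m^{1-\alpha}\Big)^{-1/(\alpha-1)},\quad\nu=\frac a{(k(k-1))^{1/q}},\quad\eta=\Big(\frac\epsilon\nu\Big)^q,\quad\theta=\frac2q.$$

Rounds are organized into *frames*, during which the model $w$ is fixed.

1. Set the counters $n_1=\dots=n_M=k$.
2. In each round, poll an admissible $I\subseteq\mathcal M_t$ maximizing $\sum_{m\in I}(a_m/n_m)^\alpha$, breaking ties by a fixed rule. Collect the gradients at $w$ and increment $n_m$ for $m\in I$.
3. End the frame once $H(n)\ge k^2/a^q$. Let $\hat g=\frac1M\sum_m\bar g_m$, where $\bar g_m$ is the mean of the gradients received from client $m$ during the frame.
4. Update

$$w\leftarrow w-\frac\epsilon\beta\,S\Big(\frac{\eta\hat g}\epsilon\Big),\qquad S(y)=\frac y{\theta+(1-\theta)\|y\|^\alpha}.\tag{4}$$

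Step 3 removes the participation bias exactly, without estimating any probability. For $\alpha=2$, (4) is an ordinary gradient step. For $\alpha<2$, the shape of $S$ is chosen to preserve the sharp constant.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold and $\epsilon$ is small. For every participation law and every $T\ge(1+\gamma)T_*(\epsilon)$, the scheme satisfies*

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(w_{t-1})\|^2\le\epsilon^2.$$

*For $\alpha=2$, the bound $D$ is not needed.*

For $D\ge33\beta\Delta$, Theorems 1 and 2 show that the minimax number of rounds is $(1+o(1))T_*(\epsilon)$, uniformly over participation laws. In particular, knowing the law does not help to leading order.

The next result shows that a Lipschitz gradient makes the problem strictly easier.

**Theorem 3.** *Suppose in addition that $\alpha=2$ and $\nabla F$ is $\beta$-Lipschitz. For small $\epsilon$ and $T\ge(1+\gamma)\frac{27}{32}T_*(\epsilon)$, a variant of the scheme, which also does not know the law, returns $w_T$ with $\mathbb E\|\nabla F(w_T)\|^2\le\epsilon^2$.*

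We finally return to the noise condition of [1]. Let $Z_m=1/|\mathcal M_t|$ if $m\in\mathcal M_t$, and $Z_m=0$ otherwise. Put $c_m=\mathbb EZ_m$.

**Corollary 1.** *Suppose Assumption 1 holds, $\nabla F$ is $\beta$-Lipschitz, and the $g_m$ are unbiased. Suppose, as in [1], that $c_m>\delta>0$ and*

$$\mathbb E\|Z_mg_m(w,\xi_{t,m})-c_m\nabla F_m(w)\|^2\le\sigma^2/M.\tag{5}$$

*Define $\sigma_*$ by (3) with $\alpha=2$, one group, and $\sigma_m^2=\sigma^2/(M\,\mathbb EZ_m^2)$. There are two algorithms, tuned from $\gamma,\beta,\Delta,\sigma,T$ alone and using one link per round, which for all large $T$ satisfy, respectively,*

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(w_{t-1})\|^2\le(1+\gamma)\sigma_*\sqrt{\frac{2\beta\Delta}T},\qquad\mathbb E\|\nabla F(w_T)\|^2\le(1+\gamma)\sigma_*\sqrt{\frac{27\beta\Delta}{16T}}.$$

*Moreover,*

$$\sigma_*\le\frac\sigma{M^{3/2}}\sum_{m=1}^M\frac1{c_m}<\frac\sigma{\sqrt M\,\delta}.\tag{6}$$

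The leading terms of (1) sum to at least $4\frac\sigma{\sqrt M\delta}\sqrt{\beta\Delta/T}$. The first bound is therefore asymptotically smaller by a factor of at least $2\sqrt2$. The factor is of order $M$ when one client is much rarer than the others. The second bound is below the SGD guarantee of [7] even for a single client that is always active.

## V. Numerical Results

We evaluate the formulas, without simulation, on a simplified form of the network in [1]. Ten clients form clusters of sizes $3,4,3$. The members of a cluster wake together, and the clusters wake independently with probabilities $0.3,0.6,0.3$.

Here $c_m=0.0574$ in the small clusters and $c_m=0.1149$ in the large one. The coefficient of $\sigma\sqrt{\beta\Delta/T}$ in (1) exceeds $126$ for $\delta=0.01$, and exceeds $22$ for every valid $\delta$. By (6), the corresponding coefficient $\sqrt2\sigma_*/\sigma$ in Corollary 1 is below $6.24$.

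To assess link constraints, take the clusters as groups, with $\alpha=2$ and $\sigma_m=s$. With three links, $\sigma_*^2=(0.3+0.16/0.6+0.3)s^2\approx0.867s^2$. With one link, the uniform $\pi$ is optimal in (3), because every set of $j$ clients meets $\mathcal M_t$ with probability at least $0.804j/10$. Hence $\sigma_*^2=s^2/0.804$. Removing two of the three links thus multiplies the minimax number of rounds by about $1.44$.

## VI. Conclusion

The effects of correlated activity, limited links and heavy tails are captured to leading order by the single quantity $\sigma_*$. A scheme that does not know the participation law attains the resulting complexity with the sharp constant. For Lipschitz gradients and finite variance, the complexity lies asymptotically between $T_*/12$ and $27T_*/32$. Closing this gap remains open.

## References

[1] O. Harrak, M. Egan, C. Goursaud, M. L. Alberi Morel and A. Conte, "Bias mitigation for federated learning with spatially correlated participation," 2025, hal-05265910.

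[2] S. Wang and M. Ji, "A lightweight method for tackling unknown participation statistics in federated averaging," in *ICLR*, 2024.

[3] M. Xiang et al., "Resilience beyond stationary client unavailability: Unlocking efficient and unbiased federated learning," arXiv:2609.04763, 2026.

[4] B. Ying et al., "Exact and linear convergence for federated learning under arbitrary client participation is attainable," arXiv:2503.20117, 2025.

[5] M. Ribero, H. Vikalo and G. de Veciana, "Federated learning under intermittent client availability and time-varying communication constraints," arXiv:2205.06730, 2022.

[6] A. Tyurin and P. Richtárik, "Optimal time complexities of parallel stochastic optimization methods under a fixed computation model," in *NeurIPS*, 2023.

[7] S. Ghadimi and G. Lan, "Stochastic first- and zeroth-order methods for nonconvex stochastic programming," *SIAM J. Optim.*, 2013.

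[8] Y. Drori and O. Shamir, "The complexity of finding stationary points with stochastic gradient descent," in *ICML*, 2020.

[9] Y. Arjevani et al., "Lower bounds for non-convex stochastic optimization," *Math. Program.*, 2023.

[10] J. Zhang et al., "Why are adaptive methods good for attention models?" in *NeurIPS*, 2020.

[11] Y. Wu and L. Luo, "Optimal asynchronous stochastic nonconvex optimization under heavy-tailed noise," arXiv:2601.19379, 2026.

[12] Y. Carmon et al., "Lower bounds for finding stationary points I," *Math. Program.*, 2020.

[13] G. Kornowski and O. Shamir, "Oracle complexity in nonsmooth nonconvex optimization," *JMLR*, 2022.

[14] M. Hutzenthaler, A. Jentzen and P. Kloeden, "Strong convergence of an explicit numerical method for SDEs with nonglobally Lipschitz continuous coefficients," *Ann. Appl. Probab.*, 2012.

[15] D. Davis and D. Drusvyatskiy, "Stochastic model-based minimization of weakly convex functions," *SIAM J. Optim.*, 2019.

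[16] Z. Allen-Zhu, "How to make the gradients small stochastically: Even faster convex and nonconvex SGD," in *NeurIPS*, 2018.

## Appendix

### A. Preliminaries

**Lemma 1 (Soft Minimum).** *For $\omega>0$, let $\mu_\omega(s,s')=\int_0^1\min\{s,s'+\omega u\}\,du$. Then $\mu_\omega$ is concave and $C^1$, and $\min\{s,s'\}\le\mu_\omega\le s$. Its gradient is a probability vector, equal to $(1,0)$ if $s\le s'$ and to $(0,1)$ if $s\ge s'+\omega$. Any common upper bound on the first-order Taylor remainders of $f_1$ and $f_2$ also bounds that of $\mu_\omega(f_1,f_2)$.*

*Proof.* Concavity and the bounds hold for the integrand. The gradient is $(1-p,p)$, where $p$ is the projection of $(s-s')/\omega$ onto $[0,1]$. The last claim follows by bounding $\mu_\omega$ by its tangent plane. ∎

**Lemma 2.** *Independent centered random vectors satisfy $\mathbb E\|\sum_iY_i\|\le2(\sum_i\mathbb E\|Y_i\|^\alpha)^{1/\alpha}$.*

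*Proof.* By symmetrization, the left side is at most $2\mathbb E(\sum_i\|Y_i\|^2)^{1/2}\le2\mathbb E(\sum_i\|Y_i\|^\alpha)^{1/\alpha}$. Apply Jensen's inequality. ∎

### B. Proof of Theorem 1

Fix $\tau\in(0,1/10)$. We first construct functions $h(v)=\sum_{i=1}^Nh_i(v_{i-1},v_i)$ on $\mathbb R^N$, with $v_0=3$ and $h_i\in C^1$, that have the following properties. The constants $A,\ell$ and $\kappa\in(0,\tau/4]$ do not depend on $N$.

- **(C1)** $h$ is $\ell$-upper smooth, $h(0)-\inf h\le AN$, and $|\partial_ih|\le2$ for all $i$.
- **(C2)** If $|z|\le\kappa$, then $\|\nabla h_i(y,z)\|\le1+\tau$. If also $|y|\le\kappa$, then $\nabla h_i(y,z)=0$.
- **(C3)** If $|v_N|\le\kappa$ and $v$ lies outside an exceptional set of *ties*, then $\|\nabla h(v)+\lambda v\|\ge1-3\tau$ for all $0\le\lambda\le\tau/3$.

**1) A chain with $A=1/2$ and $\ell=1+\tau$.** Let $\chi:\mathbb R\to[-1,1]$ be smooth, equal to $-1$ on $[-\tau/2,\tau/2]$ and to $1$ outside $(-\tau,\tau)$. Choose $\kappa$ so small that $3\kappa|\chi'|\le\tau$ and $3\kappa|\chi''|\le\tau$. For offsets $b_i\in[0,\kappa]$ and $\omega>0$, set

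$$W(z)=\tfrac12(1-z)_+^2,\qquad\psi(y,z)=\mu_\kappa\big(W(z),\tfrac12+3\kappa\chi(y)\big),$$

$$h_i(y,z)=\mu_\omega\big(\psi(y,z),\ \psi(y,-z)+b_i\big).$$

Call $v$ a tie if $\psi(v_{i-1},v_i)-\psi(v_{i-1},-v_i)-b_i\in[0,\omega]$ for some $i$.

By Lemma 1, the Taylor remainder of $h_i$ for an increment $(y',z')$ is at most $\frac12(\tau y'^2+z'^2)$. Also $h_i\ge0$ and $h_i(y,0)\le\frac12$.

The gradient of $h_i$ is a convex combination of $(3\kappa\chi'(y),0)$ and $(0,\pm W'(\pm z))$. A vector of the second kind has positive weight only if $W(\pm z)<\frac12+4\kappa$, and then $|W'|=\sqrt{2W}\le1+\tau$. On $[-\kappa,\kappa]^2$, we have $\chi(y)=-1$, $\chi'(y)=0$ and $W(\pm z)\ge\frac12-\kappa$, so the gradient vanishes. This proves (C1) and (C2).

For (C3), let $i$ be the first index with $|v_i|<\tau$, so that $\chi(v_{i-1})=1$. Away from ties, $\nabla h_i$ is the gradient of the smaller argument of $\mu_\omega$. That argument is at most $W(|v_i|)+\kappa\le\frac12+\kappa$. For the corresponding sign, Lemma 1 forces $W(\pm v_i)\le\frac12+\kappa$, so all the weight is on $W$. Hence $|\partial_zh_i|\ge1-\tau$. The term $h_{i+1}$ contributes at most $\tau$ to $|\partial_ih|$, and $|\lambda v_i|\le\tau$. This proves (C3).

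**2) A chain with $A=4$ and $\frac32$-Lipschitz gradient.** Let $\kappa=\tau/4$, $\varphi(z)=(1-|z|)_+$ and $\Phi(z)=\int_{-\infty}^z\varphi$. Now define $W$ by $W(0)=0$ and

$$W'(z)=-\min\{(|z|-\kappa)_+,\ 1-\kappa,\ (4-z)_+\},$$

and set

$$h_i(y,z)=W(z)-\Phi(y-2)\big(\Phi(z)-\tfrac12\big)-\tfrac12\Phi(z-2).$$

There are no ties. We have $h_i(y,0)=0$ and $h_i\ge-4$. If $|z|\le\kappa$, then $|\partial_zh_i|\le\Phi(y-2)$ and $|\partial_yh_i|\le\kappa\varphi(y-2)$, which gives (C2). With $v_{N+1}=0$,

$$\partial_ih=W'(v_i)-\Phi(v_{i-1}-2)\varphi(v_i)-\varphi(v_i-2)\Phi(v_{i+1}).\tag{7}$$

At most one of the last two terms is nonzero, so $|\partial_ih|\le2$. For the first $i$ with $v_i<3$, we get $\partial_ih\le W'(v_i)-\varphi(v_i)\le-(1-\kappa)$ and $\lambda v_i\le\tau$. This gives (C3).

It remains to bound the Hessian, which exists almost everywhere. Its $(i-1,i)$ entry is $-ss'$, where $s=\varphi(v_{i-1}-2)$ and $s'=\varphi(v_i)$. This is nonzero only if $v_{i-1}\in(1,3)$ and $v_i\in(-1,1)$. The Hessian therefore splits into blocks of size at most two. By (7), all diagonal entries have magnitude at most one.

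We have $W''\in\{0,\varphi'\}$ on $(-1,1)$, $W''=0$ on $(1,3)$, and $\max\{\Phi,1-\Phi\}=1-\varphi^2/2$. Thus a block of size two is dominated entrywise in absolute value by

$$\begin{pmatrix}1-s'^2/2&ss'\\ss'&1-s^2/2\end{pmatrix}.$$

This matrix has norm at most $3/2$, since $(1+s^2)(1+s'^2)\ge4s^2s'^2$. Hence $\nabla h$ is Lipschitz with constant $\ell=3/2$.

**3) Embedding.** Take either chain. Let

$$\epsilon_1=\frac\epsilon{1-6\tau},\qquad N=\Big\lfloor\frac{\beta\Delta}{A(\ell+\tau)\epsilon_1^2}\Big\rfloor,\qquad\Gamma=2\sqrt N\ge\|\nabla h\|.$$

Fix smooth functions $\zeta_1,\zeta_2$ on $[0,\infty)$ with derivatives in $[0,1]$. We require $\zeta_1(r)=r$ on $[0,2]$ and $\zeta_1$ constant on $[3,\infty)$. We require $\zeta_2=0$ on $[0,1]$ and $\zeta_2'=1$ on $[2,\infty)$. For a matrix $U$ with orthonormal columns $u_1,\dots,u_N\in\mathbb R^d$, define

$$\rho(x)=R\zeta_1\Big(\frac{\|x\|}R\Big)\frac x{\|x\|},\quad P(x)=(\Gamma+1)R\zeta_2\Big(\frac{\|x\|}R\Big),\quad f(x)=h(U^\top\rho(x))+P(x).$$

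The map $\rho$ is 1-Lipschitz and bounded by $3R$. The second derivatives of $\rho$ and $P$ have operator norms $O(1/R)$ and $O(\Gamma/R)$, uniformly in $d$. We can therefore choose $R$, depending only on $\tau$ and $N$, so that $(\Gamma+1)/R\le\tau/3$ and $f$ is $(\ell+\tau)$-upper smooth. For the second chain, we can also make $\nabla f$ Lipschitz with constant $\ell+\tau$.

Write $v=U^\top\rho(x)$. If $\|x\|\le2R$, then $U^\top\nabla f=\nabla h(v)+\lambda v$ with $0\le\lambda\le\tau/3$. Otherwise, $\|\nabla f\|\ge(\Gamma+1)-\Gamma=1$. Hence

$$\|\nabla f(x)\|\ge1-3\tau\quad\text{if }|v_N|\le\kappa\text{ and }v\text{ is not a tie}.\tag{8}$$

Set

$$x=\frac{\beta(w-w_0)}{(\ell+\tau)\epsilon_1},\qquad F(w)=\frac{(\ell+\tau)\epsilon_1^2}\beta f(x).$$

Then $\nabla F=\epsilon_1\nabla f$, the smoothness constant is $\beta$, and the initial gap is at most $\Delta$. Also $\|\nabla F\|^2\le\epsilon_1^2(4\sqrt N+1)^2\le33\beta\Delta$ for small $\epsilon$. Assumption 1 holds.

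**4) Clients.** Let $\pi$ attain the minimum in (3). Put $F_m=M\pi_mF$ and $r_m=((1+\tau)^2\epsilon_1\pi_m/a_m)^q$. For small $\epsilon$, we have $\sum_mr_m\le\tau$ and $r_m^{\alpha-1}\le\tau$.

Let $j=j(x)=\max\{i\ge0:|v_i|>\kappa\}$. Let $e_i$ be the gradient in $x$ of $h_i(v_{i-1},v_i)$, with $e_{N+1}=0$. By (C2), $\|e_{j+1}\|\le1+\tau$ and $e_i=0$ for $i>j+1$.

In each round, each group draws an independent sequence $\xi=(\xi^1,\xi^2,\dots)$ of i.i.d. uniform variables on $[0,1]$, which is the sample of all its members. Set $g_m=0$ if $\pi_m=0$, and otherwise

$$g_m(w,\xi)=M\pi_m\epsilon_1\Big(\nabla P+\sum_{i\le j}e_i+\frac{\mathbf 1\{\xi^{j+1}<r_m\}}{r_m}\,e_{j+1}\Big).\tag{9}$$

This is unbiased. Its central moment of order $\alpha$ is at most

$$\big(M\pi_m\epsilon_1(1+\tau)\big)^\alpha(r_m^{1-\alpha}+1)=\sigma_m^\alpha\frac{1+r_m^{\alpha-1}}{(1+\tau)^\alpha}\le\sigma_m^\alpha.$$

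Assumption 2 holds.

**5) Progress.** Draw $U$ uniformly, and draw the $b_i$ independently and uniformly from $[0,\kappa]$. The algorithm produces at most $n_0=T(Q+1)+1$ points, counting both requests and models.

Call index $i$ *open* in round $t$ if some polled client has $\xi^i_{t,m}<r_m$. Let $K_0=0$. Let $K_t-K_{t-1}$ be the number of consecutive open indices in round $t$, starting from $K_{t-1}+1$. Consider a *surrogate run* in which, during round $t$, the maximum defining $j$ in (9) is restricted to $i\le\min\{K_t,N\}$. We bound three failure probabilities.

*The two runs differ.* Condition on all randomness except $U$. Index $K_t+1$ is not open in round $t$, so the surrogate answers in that round involve only the columns $u_i$ with $i\le K_t$. By induction on $t$, the event $\{K_t=l\}$ is determined by $u_1,\dots,u_l$, for each $l<N$. On that event, so are all points produced through round $t$.

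Given these columns, each later column is uniform on the unit sphere of their orthogonal complement. For such a point and $i>l$, Markov's inequality gives

$$\Pr(|v_i|>\kappa\mid u_1,\dots,u_l)\le\frac{9R^2}{\kappa^2(d-N)}.$$

Take $d$ so large that a union bound over $n_0N$ cases is at most $\tau$. Outside this event, every point of round $t$ has $j(x)\le K_t$, and the true and surrogate runs coincide.

*The surrogate run completes the chain.* Given the past and the polled set, indices are open independently with probability at most $r^{(t)}:=\max_I\sum_{m\in I}r_m\le\tau$. The maximum is over admissible $I\subseteq\mathcal M_t$, because only the largest $r_m$ polled in each group matters. By (3),

$$\bar r:=\mathbb E\,r^{(t)}=\big((1+\tau)^2\epsilon_1/\sigma_*\big)^q.$$

Given the past, $K_t-K_{t-1}$ is a mixture of geometric variables, with mean at most $\bar r/(1-\tau)$ and second moment at most $2\bar r$. Suppose that

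$$T\le(1-\tau)^2N/\bar r.\tag{10}$$

Then $K_T$ is at most $(1-\tau)N$ plus a martingale of variance at most $2N$. Hence $\Pr(K_T\ge N)\le2/(\tau^2N)\le\tau$ for small $\epsilon$.

*The true run meets a tie.* This concerns only the first chain. Condition on all randomness except the offsets. Away from ties, a request has at most $2^N$ possible answers, and this list does not depend on the offsets. Thus all points up to and including the first tie lie in a fixed set of size at most $n_02^{Nn_0}$. A fixed point is a tie with probability at most $N\omega/\kappa$. No earlier choice depends on $\omega$, so we can choose $\omega$ to make the total probability at most $\tau$.

**6) Conclusion.** Under (10), with probability at least $1-3\tau$, inequality (8) applies to every model. Therefore

$$\mathbb E\min_t\|\nabla F(w_t)\|\ge(1-3\tau)^2\epsilon_1>\epsilon,$$

and the same holds for some fixed $U$ and offsets. The ratio of the right side of (10) to $T_*(\epsilon)$ does not depend on the law. As $\epsilon\to0$, it tends to

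$$\frac{(1-\tau)^2(1-6\tau)^{2+q}}{2A(\ell+\tau)(1+\tau)^{2q}}.$$

As $\tau\to0$, this tends to $1$ for the first chain and to $1/12$ for the second. Choosing $\tau$ small in terms of $\gamma$ and $\alpha$ proves both claims. ∎

### C. Proof of Theorem 2

**Lemma 3.** *Given the activities in a frame at $w$, the error $\hat g-\nabla F(w)$ is a sum of independent centered vectors whose moments of order $\alpha$ sum to at most $\nu^\alpha$. From any state of a frame, its expected remaining length is at most $L:=C_k(\sigma_*/\nu)^q$.*

*Proof.* The function $H$ is increasing and homogeneous of degree one, and $H(n)\le n_m/a_m^q$. At the end of a frame we thus have $n_m\ge k^2$, so $n_m-k\ge(1-1/k)n_m$. Hence $H(n-k\mathbf 1)\ge\nu^{-q}$.

Polling depends only on the activities and uses at most one client per group. The errors are therefore conditionally independent, and their moments sum to at most

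$$\sum_ma_m^\alpha(n_m-k)^{1-\alpha}=H(n-k\mathbf 1)^{1-\alpha}\le\nu^\alpha.$$

For the length, define the probability vector $\pi_m=a_m^\alpha n_m^{1-\alpha}H(n)^{\alpha-1}$. Then

$$\partial_mH(n)=\big(a_mH(n)/n_m\big)^\alpha=(\pi_m/a_m)^q.$$

The polling rule maximizes $\sum_{m\in I}\partial_mH(n)$. By (3), this sum has expectation at least $\sigma_*^{-q}$.

In one round, each counter grows by a factor of at most $1+1/k$. Along this increment, each $\partial_mH$ stays above $(1+1/k)^{-2}$ times its initial value. So $H$ gains at least $(1+1/k)^{-2}\sigma_*^{-q}$ per round in expectation, and it never exceeds $(1+1/k)k^2/a^q$. Optional stopping bounds the expected remaining length by $(1+1/k)^3k^2\sigma_*^q/a^q=L$. ∎

**Lemma 4.** *Let $V(w_0)-\inf V\le\Delta$, $\mathcal E\ge0$ and $B_1,B_2>0$. Suppose a frame at any $w$ produces a model $w^+$ with $\mathbb EV(w^+)\le V(w)-B_1\mathcal E(w)+B_2$. Then*

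$$\frac1T\sum_{t=1}^T\mathbb E\,\mathcal E(w_{t-1})\le\frac1{B_1}\Big(\frac{L\Delta}T+B_2\Big(1+\frac LT\Big)\Big).$$

*Proof.* Let frame $j$ have model $x_j$ and length $L_j$. Let $J\le T$ be the number of frames begun by round $T$, and let the last one run to completion. Both $x_j$ and $\{J\ge j\}$ are determined by earlier frames. The length $L_j$ is independent of those frames and has a fixed mean $L_0\le L$.

Telescoping gives $B_1\mathbb E\sum_{j\le J}\mathcal E(x_j)\le\Delta+B_2\mathbb EJ$. By independence,

$$\sum_{t=1}^T\mathbb E\,\mathcal E(w_{t-1})\le\mathbb E\sum_{j\le J}L_j\mathcal E(x_j)=L_0\,\mathbb E\sum_{j\le J}\mathcal E(x_j).$$

Finally, $L_0\mathbb EJ=\mathbb E\sum_{j\le J}L_j\le T+L$ by Lemma 3. ∎

We now analyze one update. Let $G=\nabla F(w)/\epsilon$ and

$$\Psi(y)=\theta\big(-\langle G,S(y)\rangle+\tfrac12\|S(y)\|^2\big).$$

By (2), $F(w^+)-F(w)\le\frac{\epsilon^2}{\theta\beta}\Psi(\eta\hat g/\epsilon)$. Note that $\Psi(0)=0$ and $\nabla\Psi(0)=-G$. Since $y-\theta S(y)=(1-\theta)\|y\|^\alpha S(y)$,

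$$\begin{aligned}\Psi(y)+\langle G,y\rangle&=(1-\theta)\|y\|^\alpha\langle G,S(y)\rangle+\tfrac\theta2\|S(y)\|^2\\&\overset{(i)}\le\tfrac{1-\theta}2\|y\|^\alpha\|G\|^2+\frac{\|y\|^2}{2(\theta+(1-\theta)\|y\|^\alpha)}\\&\overset{(ii)}\le\tfrac12\big(1+(1-\theta)\|G\|^2\big)\|y\|^\alpha.\end{aligned}\tag{11}$$

Here (i) uses $2\langle G,S\rangle\le\|G\|^2+\|S\|^2$. Step (ii) uses the weighted AM-GM inequality $\theta+(1-\theta)\|y\|^\alpha\ge\|y\|^{\alpha(1-\theta)}=\|y\|^{2-\alpha}$.

Condition on the activities in the frame. By Lemma 3, $\eta\hat g/\epsilon=\eta G+\sum_iY_i$, where the $Y_i$ are independent and centered, and $\sum_i\mathbb E\|Y_i\|^\alpha\le(\eta\nu/\epsilon)^\alpha=\eta$. We claim that

$$\mathbb E\Psi(\eta\hat g/\epsilon)\le\frac\eta2\big(1+e-(1+\theta-e)\|G\|^2\big),\tag{12}$$

where $e\to0$ as $\epsilon\to0$, uniformly in $w$, the activities and the law. For $\alpha=2$, expanding the square gives (12) with $e=\eta$.

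Let $\alpha<2$. The map $S$ and its first two derivatives are bounded in terms of $\alpha$ alone. So $\nabla\Psi$ is bounded and $C_\alpha(1+\|G\|)$-Lipschitz. Define

$$\mathcal R_z(y)=\Psi(z+y)-\Psi(z)-\langle\nabla\Psi(z),y\rangle=\int_0^1\langle\nabla\Psi(z+uy)-\nabla\Psi(z),y\rangle\,du.$$

Grouping the four gradients in $\mathcal R_z-\mathcal R_0$ in either of two ways gives

$$|\mathcal R_z(y)-\mathcal R_0(y)|\le2C_\alpha(1+\|G\|)\|y\|\min\{\|y\|,\|z\|\}\le2C_\alpha(1+\|G\|)\|y\|^\alpha\|z\|^{2-\alpha}.\tag{13}$$

Let $z_i=\eta G+\sum_{l<i}Y_l$. By Lemma 2,

$$\mathbb E\|z_i\|\le\sqrt D\,\epsilon^{q-1}\nu^{-q}+2\eta^{1/\alpha}=o(1).$$

Jensen's inequality then gives $\mathbb E\|z_i\|^{2-\alpha}=o(1)$. Since $Y_i$ is centered and independent of $z_i$, (11) and (13) yield

$$\mathbb E\Psi(\eta\hat g/\epsilon)-\Psi(\eta G)=\sum_i\mathbb E\,\mathcal R_{z_i}(Y_i)\le\frac\eta2\big(1+(1-\theta)\|G\|^2+o(1)(1+\|G\|^2)\big).$$

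Also $\eta\|G\|=o(1)$, so $\Psi(\eta G)=-(1-o(1))\eta\|G\|^2$. This proves (12).

Apply Lemma 4 with $V=F$, $\mathcal E=\|\nabla F\|^2$, $B_1=\frac{\eta(1+\theta-e)}{2\theta\beta}$ and $B_2=\frac{\eta(1+e)\epsilon^2}{2\theta\beta}$. As $L/\eta=C_k(\sigma_*/\epsilon)^q$,

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(w_{t-1})\|^2\le\frac{\epsilon^2}{1+\theta-e}\Big(\theta C_k\frac{T_*}T+(1+e)\Big(1+\frac LT\Big)\Big).$$

Here $C_kT_*/T\le(1+\gamma/4)/(1+\gamma)<1$, and $L/T\le C_k\eta\epsilon^2/(2\beta\Delta)=o(1)$. The right side is therefore at most $\epsilon^2$ for small $\epsilon$. ∎

### D. Proof of Theorem 3

Run the scheme for $T_1=\lceil T(1+\gamma/2)/(1+\gamma)\rceil$ rounds, with (4) replaced by $w^+=w-\frac{4\eta}{3\beta}\hat g$. Let

$$V(w)=\min_y\Big\{F(y)+\frac{3\beta}2\|y-w\|^2\Big\}.$$

Its unique minimizer satisfies $\bar w=w-\nabla F(\bar w)/(3\beta)$, and $V(w_0)-\inf V\le\Delta$. Write $G=\nabla F(w)$ and $\bar G=\nabla F(\bar w)$. Taking $y=\bar w+\frac34s$ in the definition of $V(w+s)$ and using (2) gives

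$$V(w+s)\le V(w)+\langle\bar G,s\rangle+\frac{3\beta}8\|s\|^2.$$

The Lipschitz condition gives $\|G-\bar G\|\le\|\bar G\|/3$. Hence

$$\langle G,\bar G\rangle\ge\tfrac12\|G\|^2+\tfrac49\|\bar G\|^2=\tfrac{17}{18}\mathcal E(w),\qquad\mathcal E(w):=\tfrac9{17}\|G\|^2+\tfrac8{17}\|\bar G\|^2.$$

By Lemma 3 and $\eta\nu^2=\epsilon^2$,

$$\mathbb EV(w^+)\le V(w)-\frac{4\eta}{3\beta}\Big(\frac{17}{18}(1-\eta)\mathcal E(w)-\frac{\epsilon^2}2\Big).$$

Now draw $w$ uniformly from $w_0,\dots,w_{T_1-1}$. Lemma 4 gives

$$\mathbb E\,\mathcal E(w)\le\frac{18\epsilon^2}{17(1-\eta)}\Big(\frac{3C_kT_*}{8T_1}+\frac12\Big(1+\frac L{T_1}\Big)\Big)\le(1-c)\epsilon^2\tag{14}$$

for some $c=c(\gamma)>0$ and small $\epsilon$. The last step uses $C_kT_*/T_1\le\frac{32}{27}\cdot\frac{1+\gamma/4}{1+\gamma/2}$ and $\frac38\cdot\frac{32}{27}+\frac12=\frac{17}{18}$.

With probability $9/17$, return $w$. Otherwise, set $y_0=w$ and iterate $y_{j+1}=w-\tilde g_j/(3\beta)$ for $J=\lceil\log(1/\epsilon)\rceil$ steps. Here $\tilde g_j$ averages the estimates from $\lceil\nu^2/\epsilon^3\rceil$ fresh frames at $y_j$. Return $y_J$ if these frames end by round $T$, and return $w$ if they do not.

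The map $y\mapsto w-\nabla F(y)/(3\beta)$ is a $\frac13$-contraction with fixed point $\bar w$. For the iteration run to completion, Minkowski's inequality and (14) give

$$\beta\big(\mathbb E\|y_J-\bar w\|^2\big)^{1/2}\le3^{-J-1}\big(\mathbb E\|\bar G\|^2\big)^{1/2}+\tfrac12\epsilon^{3/2}=o(\epsilon).$$

The expected number of extra rounds is at most $J\lceil\nu^2/\epsilon^3\rceil L=o(T_*)$, uniformly in the law. By Markov's inequality, the deadline is missed with probability $o(1)$. This event depends only on fresh activities, so it is independent of $w$. Therefore

$$\mathbb E\|\nabla F(w_T)\|^2\le\mathbb E\,\mathcal E(w)+o(\epsilon^2)\le\epsilon^2$$

for small $\epsilon$. ∎

### E. Proof of Corollary 1

Since samples and activities are independent, the left side of (5) equals

$$\mathbb EZ_m^2\cdot\mathbb E\|g_m-\nabla F_m\|^2+\operatorname{Var}(Z_m)\|\nabla F_m\|^2.$$

So Assumption 2 holds with the stated $\sigma_m$. These values depend on the law and must be estimated.

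Keep $w_0$ fixed for $\lceil T^{1/4}\rceil$ rounds and record the empirical law of $\mathcal M_t$. By Hoeffding's inequality, all $2^M$ probabilities are accurate to within $T^{-1/10}$, except with probability $o(1/T)$. Fix $\gamma'\in(0,1)$. Let $\hat\sigma_m$ be $1+\gamma'$ times the empirical value of $\sigma_m$. Compute $\hat\sigma_*$ from (3) using the $\hat\sigma_m$ and the empirical law. If some client was never active, keep $w_0$ throughout.

On the accurate event, $\hat\sigma_m\ge\sigma_m$ for large $T$. By continuity of (3), both $\hat\sigma_*$ and the true effective noise level for the bounds $\hat\sigma_m$ equal $(1+\gamma'+o(1))\sigma_*$. Choose

$$\epsilon^2=(1+\gamma')\hat\sigma_*\sqrt{2\beta\Delta/T}.$$

For large $T$, Theorem 2 applies to the remaining rounds with parameter $\gamma'$. The initial rounds and the inaccurate event contribute $O(DT^{-3/4})$. Taking $(1+\gamma')^2<1+\gamma$ proves the first bound. The second follows in the same way from Theorem 3, with $2$ replaced by $27/16$.

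To prove (6), let $\pi$ attain the minimum in (3), and put $Y=\max_{m\in\mathcal M_t}\pi_m/a_m$, with $Y=0$ if $\mathcal M_t$ is empty. Then $\mathbb EY^2=\sigma_*^{-2}$. By the Cauchy-Schwarz inequality,

$$c_m\frac{\pi_m}{a_m}\le\mathbb E[Z_mY]\le\frac{(\mathbb EZ_m^2)^{1/2}}{\sigma_*}.$$

Hence $\sigma_*\pi_m\le\sigma/(M^{3/2}c_m)$. Summing over $m$ and using $c_m>\delta$ gives (6). ∎
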